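\documentclass[aps,pre,groupedaddress]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}_N}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{abstract}
We study the leading finite-size correction to the kernel dimension of a sparse random $M\times N$ matrix over $GF(q)$. The row weights follow an arbitrary bounded profile with weights at least two, and the positions and values of the non-zero entries are uniform and independent. When the kernel density tends to $1-M/N$, we prove that the mean number of redundant rows is either bounded or of order $\ln N$, $N^{1/2}$, or $N^{(p-3)/(2p-3)}$ for an integer $p\geq4$. All of these orders occur. For the exponents $1/5,2/7,1/3,\dots$ the limit law is the maximum of an integrated Brownian motion with polynomial drift. For the exponent $1/2$, and for all profiles with a larger kernel density, the correction is the maximum of an explicit Gaussian vector. These two families of laws do not depend on $q$.
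\end{abstract}

\title{Finite-size corrections to the kernel dimension of sparse random matrices over $GF(q)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A linear code with $N$ symbols and $M$ parity checks has dimension $N-M+R$, where $R$ is the number of redundant checks. Alamino and Saad~\cite{AS} computed the kernel dimension of sparse random matrices over $GF(q)$ by the replica method. They found the density $1-M/N$ in the cases they studied and conjectured that it is general. They also cautioned that finite-size corrections were likely, and left their size open.

The leading order is now understood. Lelarge~\cite{Lelarge} showed that the prediction can fail, and Coja-Oghlan, Erg\"ur, Gao, Hetterich and Rolvien~\cite{rank} proved a rank formula with error $o(N)$ for general row and column profiles. At the other extreme, $R=0$ with high probability below the XORSAT threshold~\cite{DM,PS}. The full rank condition of~\cite{full} extends this to general profiles with row weights at least three. Apart from a divisibility requirement, it asks that the rank formula have only the trivial maximizer. Gaussian fluctuations are known for the excess of the giant component of a random graph~\cite{PW}, which corresponds to rows of weight two, and for the real rank of sparse random graphs~\cite{GKSS}. Competition between two maximizers was studied in a model with transposition symmetry in~\cite{parity}.

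In this paper we find the order of the correction for every bounded profile of row weights at least two. The column weights are multinomial, as in the second ensemble solved numerically in~\cite{AS}, and the non-zero entries are uniform. The formula $N-M$ can be correct to leading order and still miss a power of $N$. For example, $N/2$ checks of weight two and $N/6$ checks of weight three contain of order $N^{1/5}$ redundant checks, although the rank formula has only the trivial maximizer. Higher weights give the exponents $2/7,1/3,4/11,\dots$. Thus, once weight two is allowed, the condition of~\cite{full} implies no bound $O(N^{1/2-\eps})$ with a fixed $\eps>0$. We show that $1/2$ is the largest exponent, and we obtain the limit law in all cases except the logarithmic one.

The closest earlier work on these profiles is by Goldschmidt~\cite{Gold}, building on Darling and Norris~\cite{DN}. She showed that their peeling process, on the scale $N^{(2p-4)/(2p-3)}$, converges to a Brownian motion with polynomial drift. Her results concern the vertices reached by peeling, which do not determine the rank. The profiles are truncations of Luby's soliton distribution~\cite{Luby}, and the example above is the tricritical point located by Leone, Ricci-Tersenghi and Zecchina~\cite{LRZ}.

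Our proofs use several known ideas: interpolation sum rules~\cite{Guerra,Montanari}, pinning~\cite{rank}, the Hamilton--Jacobi approach to mean-field models~\cite{Mourrat}, and peeling with guesses together with its area identity~\cite{MMU}. The main new tools are two comparison inequalities, valid over an arbitrary initial matrix, that are accurate enough to resolve the correction.

Section~\ref{sec:key} defines the ensemble and section~\ref{sec:map} relates it to a spin system. The comparison inequalities are stated in section~\ref{sec:avg} and the main theorem in section~\ref{sec:main}. Section~\ref{sec:conc} concludes, and the longer proofs are in the appendices.

\section{Key Concepts}
\label{sec:key}

\subsection{The Ensemble}

Fix a prime power $q$. A \emph{random row of weight $k$} is a sum of $k$ independent vectors of $GF(q)^N$, each with a single non-zero entry of uniform position and value. The $k$ positions are its \emph{slots}. For a matrix $A$ with $M$ rows put $R(A)=M-\operatorname{rank}A$, so that its kernel has dimension $N-M+R(A)$. Adding a row increases $R$ by one if the row lies in the row space, and otherwise leaves it unchanged.

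A \emph{profile} is a non-zero polynomial $\xi(x)=\sum_{k=2}^D\mu_kx^k$ with $\mu_k\geq0$. The matrix $A_N$ has $\lfloor\mu_kN\rfloor$ independent random rows of weight $k$ for each $k$. On $[0,1]$ define
\begin{equation}
 \omega(x)=x+(1-x)\ln(1-x)=\sum_{k\geq2}\frac{x^k}{k(k-1)},\qquad
 \Psi=\xi-\omega,\qquad \psi=\max\Psi\geq0 .
\end{equation}
Let $\cM$ be the set of maximizers of $\Psi$. Since $\Psi$ is analytic on $[0,1)$ and $\Psi'\to-\infty$ at $1$, this is a finite subset of $[0,1)$. Every $x\in\cM$ satisfies $\xi'(x)=\omega'(x)=-\ln(1-x)$.

\subsection{Standard Inequalities}

The letter $C$ denotes constants independent of $N$. Besides the inequalities of Hoeffding, Bernstein, Doob and Efron--Stein, we use the following three.
\begin{enumerate}
\item \emph{Poincar\'e}~\cite{LP}. A square-integrable function $X$ of a Poisson process with intensity $\lambda$ satisfies $\Var X\leq\int\E(D_zX)^2\lambda(dz)$, where $D_zX$ is the change caused by adding the point $z$.
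\item \emph{Rademacher--Menshov}~\cite{Serfling}. If $\E(S_j-S_i)^2\leq V_j-V_i$ for $0\leq i<j\leq n$, then $\E\max_j(S_j-S_0)^2\leq C(V_n-V_0)\ln^2(2n)$.
\item \emph{Kingman}~\cite{Kingman}. A random walk started at $0$, with steps of mean $-\eps<0$ and variance at most one, has expected supremum at most $1/(2\eps)$.
\end{enumerate}
We also use the elementary bound
\begin{equation}
 (X-b)_+\leq X^2/(4b),\qquad b>0. \label{eq:elem}
\end{equation}

\section{Mapping Redundant Rows into Spin Averages}
\label{sec:map}

We use a version of the roots-of-unity representation of~\cite{AS} that holds for all prime powers. Let $\chi$ be a non-trivial additive character of $GF(q)$, and let $\sigma(z)$ be the average of $\chi(hz)$ over $h\neq0$. Then $\sigma(0)=1$, and $\sigma(z)=-1/(q-1)$ otherwise. The magnetization of a vector $v$ is $m=N^{-1}\sum_j\sigma(v_j)\in[-1,1]$, and $m_-=\max(-m,0)$. Write $\avg{\cdot}_B$ and $\Cov_B$ for the mean and covariance over a uniform $v\in\ker B$.

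\begin{lemma}\label{lem:spin}
Let $B$ be any matrix and let $r$ be a random row of weight $k$.
\begin{enumerate}
\item[(i)] The probability that $r$ lies in the row space of $B$ is $\avg{m^k}_B$. In particular, $\avg{m^k}_B$ is non-negative and does not decrease when rows are added.
\item[(ii)] Adding $r$ changes $\avg{g}_B$ by $(q-1)\Cov_B(g,m^k)$ on average, for every function $g$ of $v$.
\item[(iii)] If $k$ is odd, then after adding a Poisson$(n)$ number of such rows, $\E\avg{m_-^k}\leq1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Independence of the slots gives $\E_r\sigma(r\cdot v)=m^k$. If $r$ is in the row space, then $\sigma(r\cdot v)=1$ on the kernel. Otherwise $r\cdot v$ is uniform, $\avg{\sigma(r\cdot v)}_B=0$, and the new measure has density $1+(q-1)\sigma(r\cdot v)$. This gives (i) and (ii).

Adding $j$ rows divides the kernel size by at most $q^j$. Hence $\E\avg{g}\leq\avg{g\,[1+(q-1)m^k]^j}_B$ for $g\geq0$. Averaging over $j$ gives $\avg{g\,e^{(q-1)nm^k}}_B$, and (iii) follows from $ue^{-nu}\leq1/n$.
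\end{proof}

A \emph{pin} is a random row of weight one. By (i), $f=\avg{m}$ is the fraction of \emph{frozen} coordinates, those that vanish on the whole kernel.

Starting from a fixed matrix $B$, add Poisson$(n_k)$ rows of weight $k$ for $1\leq k\leq D$. Add also the pins that arrive by time $\theta$ in a Poisson process of rate one. Let $R_\theta$ and $f_\theta$ refer to the resulting matrix, and put $F=\E R_\theta$ and $a_k=\E\avg{m^k}$. Lemma~\ref{lem:spin} gives
\begin{equation}
 \partial_{n_k}F=a_k,\qquad \partial_\theta F=a_1,\qquad
 \partial_\theta a_k=(q-1)\,\E\Cov(m^k,m)\leq k\,\partial_\theta a_1 . \label{eq:der}
\end{equation}
By (i), $F$ is non-decreasing and convex in each parameter. The same holds for $\E R$ as a function of fixed numbers of rows. By Jensen's inequality, replacing fixed numbers by Poisson numbers with means at least as large cannot decrease $\E R$.

Put $V(\theta)=\sum_kn_ka_k(\theta)+\theta a_1(\theta)$ and $\Lambda=\sum_kkn_k$. For $\theta<\theta'$, one more row or pin changes $R_{\theta'}-R_\theta$ by $0$ or $1$. The Poincar\'e inequality and (\ref{eq:der}) therefore give
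\begin{equation}
 \Var(R_{\theta'}-R_\theta)\leq V(\theta')-V(\theta)
 \leq(\Lambda+\theta)\,[a_1(\theta')-a_1(\theta)]+\theta'-\theta . \label{eq:var}
\end{equation}
The process $R_\theta-\int_0^\theta f$ is a martingale. Its increment has variance $\int_\theta^{\theta'}a_1\leq V(\theta')-V(\theta)$, so
\begin{equation}
 \Var\int_\theta^{\theta'}f\leq4\,[V(\theta')-V(\theta)]. \label{eq:varint}
\end{equation}

The magnetization concentrates wherever $F$ is touched from above by a parabola. Here and below, $F$, $V$ and all comparison functions are extended to $\theta<0$ by their values at $0$.

\begin{lemma}\label{lem:touch}
Let $\theta\geq0$ and $\kappa,\delta>0$. Suppose that $F(\theta+u)\leq F(\theta)+au+\kappa u^2/2$ for $|u|\leq2\delta$. Then $a_1(\theta)=a$, we have $|a_1-a|\leq2\kappa\delta$ on $[(\theta-\delta)_+,\theta+\delta]$, and at $\theta$
\begin{equation}
 \E\avg{(m-a)^2}\leq\kappa+\Big(\kappa\delta+\frac4\delta\sqrt{V(\theta+\delta)-V(\theta-\delta)}\Big)^2 .
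\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from convexity. By (\ref{eq:der}), $\E\avg{(m-f_\theta)^2}\leq F''(\theta)\leq\kappa$. Let $I_-$ and $I_+$ be the integrals of $f$ over $[(\theta-\delta)_+,\theta]$ and $[\theta,\theta+\delta]$. Then $I_-\leq\delta f_\theta\leq I_+$ and $\E I_+-\E I_-\leq\kappa\delta^2$. Hence
\[
 \delta|f_\theta-a|\leq|I_+-\E I_+|+|I_--\E I_-|+\kappa\delta^2 ,
\]
and (\ref{eq:varint}) completes the proof.
\end{proof}

\section{Average Number of Redundant Rows}
\label{sec:avg}

The effect of new rows on a matrix $B$ can be read from its response to pins. Let $G(\theta)$ be the value of $F$ when all $n_k=0$, and define
\begin{equation}
 H_w(\theta)=\theta-w(1-e^{-\theta/w})=\max_{0\leq y\leq1}[\theta y-w\omega(y)] .
\end{equation}
The maximum is attained at $y=1-e^{-\theta/w}$. For the matrix with no rows, $G=H_N$.

In this section $\xi$ may have a linear term, and constants depend only on $D$ and on an upper bound for $\xi(1)$. Fix $w\geq2$ and write $F(t,\theta)$ for $F$ with $n_k=tw\mu_k$.

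\begin{proposition}\label{prop:upper}
Let $B$ be any matrix and put $S_*=\sup_\theta(G-H_w)$. For $0\leq t\leq1-w^{-1/2}$ and $\theta\geq0$,
\begin{equation}
 F(t,\theta)\leq S_*+tw\psi+H_{(1-t)w}(\theta)+C\Big(\frac{w}{1-t}\Big)^{1/3}. \label{eq:upper}
\end{equation}
Consequently $F(1,0)\leq S_*+w\psi+C\sqrt w$.
\end{proposition}

The proof is in appendix~\ref{app:upper}. For a lower bound, fix $x\geq0$ and set
\[
 \theta_x(t)=(1-t)w\xi'(x),\qquad \beta_x(m)=\xi(m)-\xi(x)-\xi'(x)(m-x).
\]
Integrating (\ref{eq:der}) along the line $(t,\theta_x(t))$ gives the sum rule
\begin{equation}
 F(t,\theta_x(t))=G(w\xi'(x))+tw[\xi(x)-x\xi'(x)]+w\int_0^t\E\avg{\beta_x(m)}\,dt' . \label{eq:sum}
\end{equation}
Let $\bar\beta_x$ be $\beta_x$ with the term $\xi(m)$ replaced by $\xi(|m|)$. By convexity and Lemma~\ref{lem:spin}(iii),
\begin{equation}
 \bar\beta_x\geq\max(\beta_x,0),\qquad
 w\int_0^1\E\avg{\bar\beta_x-\beta_x}\,dt\leq C\int_0^1\min(w,1/t)\,dt\leq C\ln w . \label{eq:neg}
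\end{equation}
So the last term of (\ref{eq:sum}) is at least $-C\ln w$.

Let $\cF(\xi)$ be the mean of $R$ for the matrix with Poisson$(\mu_kN)$ rows of each weight $k$. Taking $B$ empty and $w=N$, we obtain
\begin{equation}
 N\psi-C\ln N\leq\cF(\xi)\leq N\psi+C\sqrt N . \label{eq:lln}
\end{equation}
This is the formula of~\cite{rank} for our ensemble, with a quantitative error.

To reach scales below $\sqrt N$ we need an error that is small relative to $R$ itself. This is possible for rows of weight two. Add only pins to $B$, and define the random functions
\begin{equation}
 \hat G(\theta)=R(B)+\int_0^\theta f,\qquad
 \hat S(n)=\sup_{\theta\geq0}\Big[\hat G(\theta)-\frac{\theta^2}{4n}\Big].
\end{equation}

\begin{proposition}\label{prop:two}
Let $B$ be a fixed or random matrix, and let $B_n$ be obtained by adding $n\geq1$ independent random rows of weight two. With an absolute constant $C$,
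\begin{equation}
 \E|R(B_n)-\hat S(n)|\leq C\,[1+\E\hat S(8n)]^{3/4}\ln(2n).
\end{equation}
\end{proposition}

The proof is in appendix~\ref{app:two}.

\section{Finite-Size Corrections}
\label{sec:main}

When $\cM=\{0\}$, define the integer $p\geq2$ and the number $c>0$ by $\Psi(x)=-cx^p+O(x^{p+1})$.

\begin{theorem}\label{thm:main}
Fix $q$ and a profile $\xi(x)=\sum_{k=2}^D\mu_kx^k$. Write $R=R(A_N)$ and let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $\cM\neq\{0\}$, then
\begin{equation}
 \frac{R-N\psi}{\sqrt N}\xrightarrow{d}\max_{x\in\cM}Z_x ,
\end{equation}
where $Z$ is a centered Gaussian vector with
\begin{equation}
 \Cov(Z_x,Z_y)=\xi(x)-\xi(xy)+(1-y)[x+\ln(1-x)],\qquad x\leq y. \label{eq:cov}
\end{equation}
Moreover $\Var Z_x>0$ for every positive $x\in\cM$.
\item[(b)] If $\cM=\{0\}$ and $p=2$, then $R$ converges in law to a Poisson variable of mean $-\ln(1-2\mu_2)/[2(q-1)]$.
\item[(c)] If $\cM=\{0\}$ and $p=3$, then $\E R=\Theta(\ln N)$.
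\item[(d)] If $\cM=\{0\}$ and $p\geq4$, then, with $\mathcal B$ a standard Brownian motion,
\begin{equation}
 \frac{R}{N^{(p-3)/(2p-3)}}\xrightarrow{d}
 \Xi_{p,c}=\max_{y\geq0}\Big[\int_0^y\mathcal B(u)\,du-cy^p\Big].
\end{equation}
\end{enumerate}
In (a), (b) and (d) the means converge as well.
\end{theorem}

Part (a) is proved in appendix~\ref{app:gauss}, and the other parts in appendices~\ref{app:heavy}--\ref{app:rest}. For $q=2$ and weights two and three, the Poisson law in (b) was predicted in~\cite{LRZ}.

The variable $\Xi_{p,c}$ is almost surely positive by Blumenthal's zero--one law. Thus (d) gives a lower bound for typical matrices and not only for the mean. By Brownian scaling, $\Xi_{p,c}$ has the law of $c^{-3/(2p-3)}\Xi_{p,1}$.

The kernel density tends to $1-M/N$ exactly when $\psi=0$. Table~\ref{tab} lists all possible orders of $\E R$ in that case. For the truncated soliton profile $\xi=\sum_{k=2}^Kx^k/[k(k-1)]$ we have $\Psi=-\sum_{k>K}x^k/[k(k-1)]$, so $\cM=\{0\}$ and $p=K+1$. In the last line of the table, $\cM$ contains both $0$ and a positive point. Since $Z_0=0$, the limit in (a) then has positive mean.

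\begin{table}[h]
\caption{Orders of the mean number of redundant rows when $\psi=0$, with an example of each.}
\label{tab}
\begin{tabular}{|c|c|}
\hline
Profile $\xi$ & Order of $\E R$\\
\hline\hline
$x^2/4$ & bounded\\
$x^2/2$ & $\ln N$\\
$x^2/2+x^3/6$ & $N^{1/5}$\\
$x^2/2+x^3/6+x^4/12$ & $N^{2/7}$\\
$\sum_{k=2}^Kx^k/[k(k-1)]$, $K\geq3$ & $N^{(K-2)/(2K-1)}$\\
$\mu x^3$ with $\mu=\min_x\omega(x)/x^3\approx0.918$ & $N^{1/2}$\\
\hline
\end{tabular}
\end{table}

The expected number of rows with two equal slots is bounded. Resampling these rows shows that (a), (c) and (d) also hold when each row of weight $k$ has exactly $k$ non-zero entries.

\section{Conclusions}
\label{sec:conc}

For bounded row weights, multinomial column weights and uniform entries, Theorem~\ref{thm:main} shows how far the estimate $N-M$ of~\cite{AS} can be sharpened. Whenever it is correct to leading order, its mean error is $O(\sqrt N)$, and this order is attained. Below it lies an infinite sequence of exponents, selected by the order of contact between the profile and the soliton distribution. The field size enters the Poisson law but none of the limit laws on polynomial scales.

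We have not obtained a limit law in the logarithmic case. Our proofs also use the independence of the rows, so they do not cover ensembles in which both row and column weights are prescribed.

\appendix

\section{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

Let $C_0$ be the constant in (\ref{eq:upper}), to be chosen, and consider the left side minus the right side. This difference is negative at $t=0$. Since $F(t,\theta)\leq G(\theta)+tw\xi(1)$ and $\xi(1)\leq\psi+1$, it is at most $we^{-\theta/w}-C_0w^{1/3}$, which is negative for large $\theta$. If (\ref{eq:upper}) fails, the difference therefore attains a positive maximum at some $(t,\theta)$ with $t>0$.

At that point put
\[
 \bar w=(1-t)w,\quad a=1-e^{-\theta/\bar w},\quad u=(w/\bar w^2)^{1/3}\leq1,\quad
 \delta=u\bar w,\quad \kappa=\bar w^{-1}e^{-(\theta-2\delta)_+/\bar w}.
\]
Maximality in $t$, together with $\psi+\omega\geq\xi$, gives
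\begin{equation}
 \partial_tF\geq w[\psi+\omega(a)]+\tfrac13C_0wu^2\geq w\xi(a)+\tfrac13C_0wu^2. \label{eq:contra}
\end{equation}

We have $H_{\bar w}''\leq\kappa$ within distance $2\delta$ of $\theta$, so maximality in $\theta$ gives the hypothesis of Lemma~\ref{lem:touch}. Note that $\kappa\delta\leq u$, $\kappa\theta\leq2$ and $\kappa\leq1/\bar w\leq u^2$. By (\ref{eq:var}),
\[
 V(\theta+\delta)-V(\theta-\delta)\leq4\kappa\delta(\Lambda+\theta)+2\delta\leq Cwu .
\]
Since $\sqrt{wu}/\delta=u$, the lemma gives $\E\avg{m}=a$ and $\E\avg{(m-a)^2}\leq Cu^2$. By Taylor's theorem,
\[
 \partial_tF=w\,\E\avg{\xi(m)}\leq w\xi(a)+Cwu^2 ,
\]
with $C$ independent of $C_0$. This contradicts (\ref{eq:contra}) when $C_0$ is large.

For the last claim, take $t=1-w^{-1/2}$ and $\theta=0$. The remaining rows add at most $\xi(1)\sqrt w$ to the mean. \qed

\section{Proof of Proposition~\ref{prop:two}}
\label{app:two}

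By Jensen's inequality we may take $B$ fixed. Put $S(n)=\sup_{\theta\geq0}[G(\theta)-\theta^2/(4n)]$. Since $\E\hat G=G$, we have $S\leq\E\hat S$. The convex function $G$ is a supremum of affine functions $\theta x-J(x)$ with $x\in[0,1]$, so $S(n)=\sup_x[nx^2-J(x)]$. Hence $S$ is non-negative, non-decreasing and convex. Every such function satisfies
\begin{equation}
 |S(\lambda n)-S(n)|\leq|\lambda-1|\,S(2n),\qquad 0<\lambda\leq2. \label{eq:convex}
\end{equation}

\emph{Step 1: a Poisson number of rows.} Write $F(n,\theta)$ for $F$ with $n_2=n$ and all other $n_k=0$. We claim that for $0<\eps\leq1$,
\begin{equation}
 S(n)\leq F(n,0)\leq S((1+\eps)^2n)+C\eps^{-3}. \label{eq:HL}
\end{equation}
The lower bound is (\ref{eq:sum}) for $\xi=x^2$ and $w=n$, in which case $\beta_x=(m-x)^2\geq0$.

For the upper bound, fix $\bar n>0$ and $b=(400/\eps)^2$. With $w=\bar n-n$, let
\[
 H(n,\theta)=\frac{\theta^2}{4(1+\eps)w}+\frac{b\bar n}{w}.
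\]
Since $F\leq R(B)+n+\theta$, the difference $F-H$ attains its maximum on $[0,\bar n)\times[0,\infty)$. Suppose it does so at a point with $n>0$. Put $a=\partial_\theta H$ and $y=(a^2+b\bar n/w^2)^{1/2}$ there. Lemma~\ref{lem:touch} applies with $\kappa=1/w$ and $\delta=\sqrt\eps\,yw/4$. Also $a_2=\partial_nH=(1+\eps)a^2+b\bar n/w^2$, so
\begin{equation}
 \E\avg{(m-a)^2}=a_2-a^2\geq\eps y^2. \label{eq:big}
\end{equation}

On the other hand, $\theta+\delta\leq5yw$ and $a_1(\theta+\delta)\leq2y$. Convexity in $n$, monotonicity in $\theta$ and maximality give
\[
 a_2(\theta+\delta)\leq\frac2w\,[F(n+\tfrac w2,\theta+\delta)-F(n,\theta)]
 \leq\frac2w\,H(n+\tfrac w2,\theta+\delta)\leq29y^2 .
\]
Thus $V(\theta+\delta)\leq39\bar ny^2$, and $4\sqrt{V(\theta+\delta)}/\delta\leq100y/\sqrt{b\eps}=\sqrt\eps\,y/4$. The lemma now gives $\E\avg{(m-a)^2}\leq y^2/b+\eps y^2/4$, which contradicts (\ref{eq:big}).

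The maximum is therefore attained at $n=0$. Hence $F(n,0)\leq S((1+\eps)\bar n)+b\bar n/(\bar n-n)$ for all $n<\bar n$. Taking $\bar n=(1+\eps)n$ proves (\ref{eq:HL}).

\emph{Step 2: exactly $n$ rows.} From now on let $\Omega=1+S(8n)$ and $\eps=\Omega^{-1/4}/8$. The function $\bar R(n)=\E R(B_n)$ is convex, with increments in $[0,1]$. Jensen's inequality, and (\ref{eq:elem}) applied to a Poisson variable, give
\[
 F((1-\eps)n,0)-1/\eps\leq\bar R(n)\leq F(n,0).
\]
By the Efron--Stein inequality, and (\ref{eq:HL}) with parameter $1$,
\[
 \Var R(B_n)\leq n[\bar R(n)-\bar R(n-1)]\leq\bar R(2n)\leq C\Omega .
\]
Together with (\ref{eq:convex}) and (\ref{eq:HL}), this yields $\E|R(B_n)-S(n)|\leq C\Omega^{3/4}$.

\emph{Step 3: from $S$ to $\hat S$.} By (\ref{eq:varint}),
\[
 \Var\hat G(\theta)\leq4\theta G'(\theta)\leq4G(2\theta)\leq4[S(n)+\theta^2/n].
\]
Since $f\leq1$, the supremum defining $\hat S(n)$ is attained in $[0,2n]$. Cover this interval by the $O(\eps^{-1}\ln(2n))$ grid points $\theta_j=(1+\eps)^j\sqrt n$, $j\geq0$, and put $z_j=\theta_j^2/n$. Rounding $\theta$ up to the grid gives
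\[
 \hat S(n)\leq S((1+\eps)^3n)+1+\sum_j\big[\hat G(\theta_j)-G(\theta_j)-\eps z_j/8\big]_+ .
\]
A term of the sum has mean at most $C\sqrt\Omega$ if $z_j\leq S(n)$. Otherwise its mean is at most $C/\eps$, by (\ref{eq:elem}). Hence $\E[\hat S(n)-S(n)]_+\leq C\Omega^{3/4}\ln(2n)$. Since $\E\hat S(n)\geq S(n)$, the mean absolute difference is at most twice this. \qed

\section{Proof of the Gaussian Case}
\label{app:gauss}

Let rows of weight $k$ arrive at rate $\mu_kN$, and let $P_k(t)$ count those present at time $t$. Let $A(t,\theta)$ consist of these rows and of the pins up to time $\theta$. For $x\in\cM$ put $\theta_x(t)=(1-t)N\xi'(x)$ and
\[
 R_x(t)=R\big(A(t,\theta_x(t))\big)-N\psi-(1-t)N[x\xi'(x)-\xi(x)].
\]
The subtracted quantity equals $tN\psi+H_{(1-t)N}(\theta_x(t))$, because $\xi'(x)=\omega'(x)$. Write $\avg{\cdot}_x$ for the average over the kernel of $A(t,\theta_x(t))$. Fix $\eps\in(0,1)$ and put $t_0=1-\eps$.

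\emph{Step 1: the $R_x(t_0)$ are jointly Gaussian in the limit.} Apply (\ref{eq:upper})--(\ref{eq:neg}) with $B$ empty and $w=N$. They give $\E R_x(t_0)=O(N^{1/3})$ and
\begin{equation}
 N\int_0^{t_0}\E\avg{|\beta_x|+\bar\beta_x}_x\,dt=O(N^{1/3}). \label{eq:gap}
\end{equation}
On $[-1,1]$ the function $\bar\beta_x$ vanishes only at $x$. Hence
\begin{equation}
 \int_0^{t_0}\E\avg{|m-x|}_x\,dt\to0 . \label{eq:mx}
\end{equation}

For real numbers $\lambda_x$ and $\nu_k$, let $\varphi(t)=\E e^{iL(t)}$, where
\[
 L(t)=N^{-1/2}\Big(\sum_x\lambda_xR_x(t)+\sum_k\nu_k[P_k(t)-t\mu_kN]\Big).
\]
Group the pins according to the smallest $x$ whose matrix contains them. The rows and these groups are independent Poisson processes with intensities affine in $t$. The derivative of an expectation with respect to an intensity is the mean effect of one more point. The row spaces increase with $x$, so a row that is redundant for $x$ is redundant for every $y\geq x$. Expanding the effect of one point to second order gives
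\[
 \varphi'(t)=\E\Big[e^{iL(t)}\Big(i\sqrt N\sum_x\lambda_x\avg{\beta_x}_x-\tfrac12\mathcal Q_t\Big)\Big]+O(N^{-1/2}),
\]
where
\[
 \mathcal Q_t=\sum_{x,y}\lambda_x\lambda_y\avg{\xi(m)-\xi'(x\wedge y)m}_{x\wedge y}
 +2\sum_{x,k}\lambda_x\nu_k\mu_k\avg{m^k}_x+\sum_k\nu_k^2\mu_k .
\]
Let $\mathcal Q$ be the constant obtained by putting $m=x$ inside each $\avg{\cdot}_x$. By (\ref{eq:gap}) and (\ref{eq:mx}), $\int_0^{t_0}|\varphi'+\mathcal Q\varphi/2|\to0$. Therefore $\varphi(t_0)=e^{-t_0\mathcal Q/2}\varphi(0)+o(1)$.

At $t=0$ the columns are independent, and a column with $P$ pins contributes $P-1+\ind\{P=0\}$ to the redundancy. Here $P$ is Poisson with mean $\xi'(x)=-\ln(1-x)$. For $x\leq y$, the two contributions of a column have covariance $x\xi'(x)+(1-y)[x-\xi'(x)]$. The ordinary central limit theorem thus determines the limit of $\varphi(0)$.

It follows that the variables $R_x(t_0)/\sqrt N$ and $[P_k(t_0)-t_0\mu_kN]/\sqrt N$ converge jointly to a centered Gaussian vector. As $\eps\to0$, its law tends to that of a Gaussian vector $(\tilde Z_x,g_k)$. The $g_k$ are independent with variances $\mu_k$, and
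\begin{equation}
 \Cov(\tilde Z_x,\tilde Z_y)=\xi(x)+(1-y)[x-\xi'(x)]\quad(x\leq y),\qquad
 \Cov(\tilde Z_x,g_k)=\mu_kx^k. \label{eq:covP}
\end{equation}

\emph{Step 2: the last rows select the maximum.} Now take $B=A(t_0,0)$ and $w=\eps N$, so that $G$ is random. Put
\[
 \theta_x=w\xi'(x),\qquad \Delta(\theta)=G(\theta)-H_w(\theta)-t_0N\psi .
\]
Then $\Delta(\theta_x)=\E[R_x(t_0)\,|\,B]$. Proposition~\ref{prop:upper} and the sum rule give
\begin{equation}
 \max_{x\in\cM}\Delta(\theta_x)-C\ln N\leq\E[R(A(1,0))\,|\,B]-N\psi
 \leq\sup_\theta\Delta(\theta)+C\sqrt{\eps N}, \label{eq:sand}
\end{equation}
with $C$ independent of $\eps$. We claim that, for fixed $\eps$,
\begin{equation}
 \sup_\theta\Delta(\theta)=\max_{x\in\cM}\Delta(\theta_x)+o(\sqrt N)\quad\text{in probability}. \label{eq:loc}
\end{equation}
The function $\Delta$ is $1$-Lipschitz. Its increments satisfy the variance bound (\ref{eq:var}) of the ensemble $A(t_0,\cdot)$, since conditional expectation reduces variance. We may therefore apply the Rademacher--Menshov inequality on a grid of unit spacing.

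First consider the window $|\theta-\theta_x|\leq\delta$, where $\delta=N/\ln^3N$. By (\ref{eq:upper}), $\E\Delta\leq CN^{1/3}$ everywhere, while $\E\Delta(\theta_x)\geq-C\ln N$. Since $\E G$ is convex and $H_w''\leq1/w$, the slope $a_1$ of $\E G$ varies by $O(\delta/w+N^{1/3}/\delta)$ over the window. By (\ref{eq:var}), $V$ varies by $O(\delta)$. So $\Delta-\E\Delta$ oscillates over the window by $O(\sqrt\delta\ln N)=o(\sqrt N)$ in $L^2$. This proves $\Delta\leq\Delta(\theta_x)+o(\sqrt N)$ uniformly on the window, in probability.

Next let $\theta\leq C_1N$, with $C_1$ a constant, and put $y_\theta=1-e^{-\theta/w}$. By analyticity, $\psi-\Psi(y)\geq c_1\dist(y,\cM)^j$ for some $c_1>0$ and $j\geq2$. Apply (\ref{eq:lln}) to the profile $t_0\xi(y)+\theta y/N$ and use $\omega''\geq1$. This gives
\[
 \E\Delta(\theta)\leq\max_y\Big[t_0N(\Psi(y)-\psi)-\frac w2(y-y_\theta)^2\Big]+C\sqrt N
 \leq-c_2N\dist(y_\theta,\cM)^j+C\sqrt N ,
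\]
where $c_2>0$ does not depend on $C_1$. Outside the windows this is at most $-c_3N/\ln^{3j}N$ with $c_3>0$. The supremum of $|\Delta-\E\Delta|$ on $[0,C_1N]$ is only $O(\sqrt N\ln N)$ in $L^2$, so these values of $\theta$ do not compete.

Finally, $\Delta(\theta)\leq\Delta(C_1N)+we^{-C_1/\eps}$ for $\theta>C_1N$, because $G'\leq1$. Since $1\notin\cM$, this is negative and of order $N$ with high probability when $C_1$ is large. This proves (\ref{eq:loc}).

Given $B$, the variables $R(A(1,0))$ and $R_x(t_0)$ have variance at most $C\eps N$ by the Poincar\'e inequality, with $C$ independent of $\eps$. Combine this with (\ref{eq:sand}), (\ref{eq:loc}) and Step 1, and let $N\to\infty$ and then $\eps\to0$. We find that $[R(A(1,0))-N\psi]/\sqrt N$ and the normalized row counts converge jointly to $(\max_x\tilde Z_x,(g_k))$.

\emph{Step 3: fixed row counts.} By (\ref{eq:covP}), the vector $Z_x=\tilde Z_x-\sum_kg_kx^k$ is independent of $(g_k)$ and has covariance (\ref{eq:cov}). Condition on all normalized counts having absolute value at most $h$. Then $A(1,0)$ can be coupled with $A_N$ so that they differ in at most $D(h\sqrt N+1)$ rows. Letting $N\to\infty$ and then $h\to0$ proves the limit in (a). The means converge because $\Var R=O(N)$ by the Efron--Stein inequality.

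For positive $x\in\cM$ we have $\Psi(x)\geq\Psi(x^2)$, and so
\[
 \Var Z_x=\xi(x)-\xi(x^2)+\omega(x)-x^2\geq2\omega(x)-x^2-\omega(x^2)
 =\sum_{k\geq2}\frac{x^{2k-1}(1-x)}{(k-1)(2k-1)}>0 .
\]
This completes the proof of (a). \qed

\section{Removal of the Heavy Rows}
\label{app:heavy}

From now on $\cM=\{0\}$. Let $\xi_0$ consist of the terms of $\xi$ of degree at most $p$, that is,
\[
 \xi_0(x)=\sum_{k=2}^p\frac{x^k}{k(k-1)}-cx^p .
\]
Let $A_N^0$ be the corresponding submatrix of $A_N$. Then $R(A_N^0)\leq R(A_N)$. The next lemma gives a bound in the other direction.

\begin{lemma}\label{lem:heavy}
For all sufficiently small fixed $\eps>0$,
\[
 \E R(A_N)\leq\cF(\xi_0+2\eps x^p)+2\cdot\ind\{p\text{ odd}\}+o(1).
\]
\end{lemma}

\begin{proof}
Take $\eps$ so small that $\xi^+=\xi+2\eps x^p$ is less than $\omega$ on $(0,1]$. Fix $u>0$. We first show that $\E\avg{\ind\{|m|>u\}}$ is exponentially small in $N$, uniformly over Poisson ensembles whose coefficients are at most those of $\xi^+$.

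Add $n=\lfloor hN\rfloor$ pins, and let $R^+$ be the redundancy of the enlarged matrix. As $h\to0$, we have $\max_x[\xi^+(x)+hx-\omega(x)]=o(h)$. Moreover, $R^+$ changes by at most one when a row is added, removed or resampled. So (\ref{eq:lln}) and the bounded differences inequality let us fix $h>0$ such that $R^+\leq nu^2/(16\ln q)$, except with exponentially small probability.

Let $v$ be uniform in the kernel of the original matrix, and let $\bar m$ be the average of $\sigma(v_j)$ over the $n$ pinned positions. By Hoeffding's inequality, $|\bar m-m|\leq u/2$ except with exponentially small probability. Given the matrix and the pins, the $n$ sampled entries of $v$ are uniform on a subspace of $GF(q)^n$ of codimension at most $R^+$. Comparison with the uniform law on $GF(q)^n$ shows that $|\bar m|>u/2$ has probability at most $2q^{R^+}e^{-nu^2/8}$. This proves the claim.

Put $\zeta=\xi-\xi_0$, and choose $u$ so that $|\zeta(m)|\leq\eps|m|^p$ for $|m|\leq u$. For $0\leq t\leq1$,
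\[
 \frac{d}{dt}\cF\big(\xi_0+(2-t)\eps x^p+t\zeta\big)
 =N\,\E\avg{\zeta(m)-\eps m^p}\leq\eps N\,\E\avg{|m|^p-m^p}+o(1).
\]
The first term on the right vanishes for even $p$. For odd $p$ it is at most $2$ by Lemma~\ref{lem:spin}(iii). Integrate over $t$ and use $\E R(A_N)\leq\cF(\xi+\eps x^p)$.
\end{proof}

\section{Peeling with Guesses}
\label{app:peel}

Let $B$ have $M$ independent random rows, of weights $K_i\in[2,D]$. We remove its columns in steps $l=0,\dots,N-1$, keeping a queue of columns that is initially empty. Step $l$ has two parts.
\begin{enumerate}
\item If the queue is non-empty, remove its first column. Otherwise call $l$ a \emph{guess}: run the pin process until it hits an unremoved column, and remove that column.
\item Each unreleased row $i$ that now has at most one slot in unremoved columns is \emph{released}, and we set $\tau_i=l+1$. Treat these rows in turn. If a row has a slot in an unremoved column outside the queue, append that column and call the row \emph{useful}. Otherwise call it \emph{wasted}.
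\end{enumerate}
Let $\cG$ be the set of guesses and $W$ the number of wasted rows. The useful rows form a triangular system and correspond bijectively to the steps outside $\cG$. Hence
\begin{equation}
 R(B)\leq W,\qquad|\cG|=N-M+W. \label{eq:count}
\end{equation}

Reveal only the slots in removed columns and the last slots of released rows. Given the past, all other slots are independent and uniform on the unremoved columns. Each falls in the column removed at step $l$ with probability $1/(N-l)$, whatever the state of the queue. This has three consequences.
\begin{itemize}
\item The $\tau_i$ are independent, and $\tau_i$ is distributed as the second largest of $K_i$ uniform elements of $\{1,\dots,N\}$. We may write $\tau_i=\lceil NU_i\rceil$, where the $U_i$ are independent with densities $K_i(K_i-1)u^{K_i-2}(1-u)$.
\item Row $i$ has no slot left at its release with probability at most $K_i/N$.
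\item Given the past and all the $\tau_i$, the last slot of a row released at time $t$, if it has one, is uniform on the $N-t$ unremoved columns.
\end{itemize}
In addition, guess $l$ takes pin time $e_l/(1-l/N)$. The $e_l$ are independent exponential variables of mean one, independent of the discrete process.

Let $X_t$ be the number of rows with $\tau_i=t$, and $Q_t$ the queue length after they are treated. From $Q_t\leq(Q_{t-1}-1)_++X_t$ we get $Q_t\leq1+\bar Q_t$, where
\[
 \bar Q_t=\max_{0\leq r\leq t}\ \sum_{j=t-r+1}^t(X_j-1).
\]
All errors will be measured by
\begin{equation}
 \eta=\sum_{t=1}^N\frac{\E[(1+X_t)(1+\bar Q_t)]}{N-t+1}\geq\max(1,M/N).
\end{equation}
A last slot revealed at time $t<N$ hits the queue with probability at most $(1+\bar Q_t)/(N-t)$. Therefore
\begin{equation}
 \E R(B)\leq\E W\leq C\eta . \label{eq:W}
\end{equation}

For $x\in[0,1]$, let $\phi_x(u)=(x-u)_+/(1-u)$, with $\phi_x(1)=0$. Define
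\begin{equation}
 Y(x)=\sum_i\phi_x(U_i)-N\omega(x),\qquad\Sigma(n)=\max_{0\leq x\leq1}[Y(x)+nx^2].
\end{equation}

\begin{lemma}\label{lem:peel}
For all $n>0$, $\ \E|\hat S(n)-\Sigma(n)|\leq C\eta+C\sqrt{\E\Sigma(2n)}$.
\end{lemma}

\begin{proof}
We make three replacements.

\emph{Frozen columns by removed columns.} Let $T(\theta)$ be the fraction of columns removed by pin time $\theta$. These columns are frozen, so $T\leq f$. Pins lower the kernel dimension at rate $1-f$ and produce guesses at rate $1-T$. With (\ref{eq:count}), this gives
\[
 \E\int_0^\infty(1-f)=N-M+\E R(B),\qquad\E\int_0^\infty(1-T)=N-M+\E W .
\]
Subtracting, we obtain $\E\sup_\theta|\hat G(\theta)-\int_0^\theta T|=\E W$. Since $T$ is non-decreasing,
\[
 \int_0^\theta T=\max_x[\theta x-\hat\Gamma(x)],\qquad
 \hat\Gamma(x)=\int_0^\infty(x-T)_+=\sum_{l\in\cG}e_l\,\phi_x(l/N).
\]
Hence $\hat S(n)$ is within $\E W$ of $\max_x[nx^2-\hat\Gamma(x)]$ in $L^1$.

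\emph{Waiting times by their means.} Put $\Gamma(x)=\sum_{l\in\cG}\phi_x(l/N)$ and $\tilde\Sigma(n)=\max_x[nx^2-\Gamma(x)]$. Let $0<\eps\leq1/2$. By Kingman's bound there is a variable $X\geq0$ with $\E X\leq1/\eps$ such that, for every $r$, the sum of $e_l-1$ over the first $r$ guesses has absolute value at most $\eps r+X$. The function $\phi_x$ is non-increasing with values in $[0,1]$. Summation by parts therefore gives $|\hat\Gamma-\Gamma|\leq\eps\Gamma+X$ for all $x$, and so
\[
 \tilde\Sigma\Big(\frac n{1+\eps}\Big)-X\leq\max_x[nx^2-\hat\Gamma(x)]\leq\tilde\Sigma\Big(\frac n{1-\eps}\Big)+X .
\]
Apply (\ref{eq:convex}) to $\tilde\Sigma$ and optimize over $\eps$. The middle term is then within $C[1+\E\tilde\Sigma(2n)]^{1/2}$ of $\tilde\Sigma(n)$ in $L^1$.

\emph{Removal times by release times.} It remains to prove $\E\sup_x|\Gamma+Y|\leq C\eta$. Let $l_i\geq\tau_i$ be the step that removes the column appended by a useful row $i$. Since $\int_0^1\phi_x=\omega(x)$,
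\[
 \Gamma(x)=N\omega(x)-\sum_{i\text{ useful}}\phi_x(l_i/N)+O(1).
\]
The function $\phi_x$ drops by at most $1/(N-t)$ on $[t/N,(t+1)/N]$. Replacing each $l_i$ by $\tau_i$ thus costs at most $\sum_{t<N}Q_t/(N-t)$. Including the wasted rows costs at most $W$. Replacing each $\tau_i/N$ by $U_i$ costs at most $\sum_tX_t/(N-t+1)$. These bounds do not depend on $x$, and each has mean $O(\eta)$.
\end{proof}

\section{Proof of the Remaining Cases}
\label{app:rest}

Rows of weight two are the edges of a random multigraph on the columns. The rows of a cycle, including a loop or a double edge, are dependent with probability $1/(q-1)$. For $p\geq3$ we will use
\begin{equation}
 (1-u)\xi_0''(u)\leq1-\gamma u^{p-2},\qquad\gamma=p(p-1)c\in(0,1], \label{eq:dens}
\end{equation}
which follows from $\xi_0''=1+u+\dots+u^{p-3}+(1-\gamma)u^{p-2}$.

\subsection{The Case $p=2$}

Here $\xi_0=\mu_2x^2$ with $\mu_2<1/2$. Consider the multigraph with $\lfloor\mu N\rfloor$ or Poisson$(\mu N)$ edges, where $\mu<1/2$. It is classical that, with high probability, no component has two cycles~\cite{Boll}. The number of cycles converges in law and in mean to a Poisson variable of mean $\sum_{\ell\geq1}(2\mu)^\ell/(2\ell)=-\frac12\ln(1-2\mu)$.

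Thinning by $1/(q-1)$ proves (b) for $A_N^0$, and also determines the limit of $\cF(\xi_0+2\eps x^2)$. Letting $\eps\to0$ in Lemma~\ref{lem:heavy} gives $\E[R(A_N)-R(A_N^0)]\to0$. This proves (b).

\subsection{The Case $p=3$}

Now $\mu_2=1/2$. The expected number of cycles of length at most $\ell=N^{1/5}$ is $(\frac1{10}+o(1))\ln N$. If such a cycle meets another one, then a further path of length at most $\ell$ has both ends on it. The expected number of cycles with this property is $O(\ell^3/N)=o(1)$. Disjoint dependent cycles each contribute one to $R$, which proves the lower bound.

By Lemma~\ref{lem:heavy}, the upper bound follows if $\cF(\xi_0)=O(\ln N)$ for every $c\in(0,1/6]$. In this Poisson ensemble the $X_t$ are independent Poisson variables. By (\ref{eq:dens}), the sum $X_{t-r+1}+\dots+X_t$ has mean at most $r[1-\gamma t/(2N)]$. So $\bar Q_t$ is dominated by the maximum of a $t$-step random walk with drift $-\gamma t/(2N)$ and step variance at most one. The inequalities of Doob and Kingman give $\E\bar Q_t\leq C\min(\sqrt t,N/t)$.

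We have $\bar Q_t\leq\bar Q_{t-1}+X_t$, and $X_t$ is independent of $\bar Q_{t-1}$. Averaging (\ref{eq:W}) over the row counts therefore yields
\[
 \cF(\xi_0)\leq C\sum_{t=1}^N\frac{1+\min(\sqrt t,N/t)}{N-t+1}=O(\ln N).
\]
This proves (c).

\subsection{The Case $p\geq4$}

Put
\[
 \alpha=N^{-1/(2p-3)},\qquad s=N\alpha^p=\sqrt{N\alpha^3}=\alpha^{-(p-3)} .
\]
First let $A$ have $M_k=\mu_kN+O(\sqrt N\ln N)$ rows of weight $k$ for $2\leq k\leq p$, and no other rows. We show that $R(A)/s$ converges to $\Xi_{p,c}$ in law and in mean.

Let $L=\ln^{12}N$, $n=\lfloor Ls/\alpha^2\rfloor$ and $g=n/N\sim L\alpha^{p-2}$. Note that $\sqrt N\ln N\ll n\ll N$. Delete $n$ rows of weight two from $A$ to obtain $B$, so that $A=B_n$.

\emph{The peeling error.} Let $\varrho$ be the sum of the densities of the $U_i$ for the rows of $B$. By (\ref{eq:dens}), for large $N$ and some $c_1>0$,
\begin{equation}
 \varrho(u)\leq N(1-u)[\xi_0''(u)-g]\leq N[1-c_1(g+u^{p-2})]. \label{eq:rho}
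\end{equation}
Thus $X_{t-r+1}+\dots+X_t$ is a sum of independent indicators with mean at most $r[1-c_2(g+(t/N)^{p-2})]$, where $c_2>0$. By Bernstein's inequality, with probability $1-O(N^{-5})$ none of these sums exceeds its mean by more than $C\sqrt r\ln N$. On that event $X_t\leq C\ln N$ and $\bar Q_t\leq C\ln^2N/[g+(t/N)^{p-2}]$. Consequently
\[
 \eta\leq C\ln^4N\int_0^1\frac{du}{g+u^{p-2}}\leq Cg^{-(p-3)/(p-2)}\ln^4N\leq CsL^{-1/2}\ln^4N=o(s).
\]

\emph{The limit process.} A direct integration gives $\E\phi_x(U_i)=x^{K_i}$. For $0\leq y\leq1/\alpha$ put
\[
 z_N(y)=\frac1s\sum_i\big[\phi_{\alpha y}(U_i)-(\alpha y)^{K_i}\big].
\]
Since $\partial_x\phi_x(u)=\ind\{u<x\}/(1-u)$ and $\varrho\leq N$, we have $\E z_N'(y)^2\leq y/(1-\alpha y)$. This gives tightness on compact intervals. Integrating it also gives
\begin{equation}
 \E\sup_{y'\leq y}z_N(y')^2\leq4y^3 . \label{eq:sup}
\end{equation}
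The summands of $z_N$ are independent and bounded by $1/s$. Also $\varrho(\alpha u)/N\to1$ locally uniformly, so
\[
 \Cov(z_N(y),z_N(y'))\to\int_0^{y\wedge y'}(y-u)(y'-u)\,du .
\]
Hence $z_N$ converges in law to $\int_0^y\mathcal B$ on compact intervals.

\emph{The maximum.} By definition,
\[
 \frac{\Sigma(n)}s=\max_{0\leq y\leq1/\alpha}\Big[z_N(y)+\frac Ns(\xi_0-\omega)(\alpha y)+O(\sqrt\alpha\ln N)\,y^2\Big].
\]
The middle term is at most $-cy^p$ and converges to it locally uniformly. By (\ref{eq:elem}) and (\ref{eq:sup}), for $j\geq0$,
\[
 \E\sup_{2^j\leq y\leq2^{j+1}}[z_N(y)-cy^p/2]_+\leq C\,2^{(3-p)j}.
\]
This is summable, so large values of $y$ contribute negligibly. Therefore $\Sigma(n)/s$ converges to $\Xi_{p,c}$ in law and in mean. The same estimates give
\[
 \E\Sigma(16n)\leq Cs+s\max_{y\geq0}[16Ly^2-cy^p/2]\leq CsL^2 .
\]
Lemma~\ref{lem:peel} now gives $\E\hat S(8n)\leq CsL^2$. Combining that lemma with Proposition~\ref{prop:two}, we obtain
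\[
 \E|R(A)-\Sigma(n)|\leq C\eta+C(sL^2)^{3/4}\ln N=o(s).
\]
This proves the claim for $A$, and in particular for $A_N^0$.

\emph{General profiles.} A Poisson count with mean $O(N)$ exceeds its mean plus $\sqrt N\ln N$ by $o(1)$ in expectation. Lemma~\ref{lem:heavy} and the claim for the profile $\xi_0+2\eps x^p$ therefore give
\[
 \limsup_{N\to\infty}\E R(A_N)/s\leq\E\,\Xi_{p,c-2\eps}.
\]
By scaling, the right side tends to $\E\,\Xi_{p,c}$ as $\eps\to0$. So the non-negative difference $R(A_N)-R(A_N^0)$ has mean $o(s)$. This proves (d). \qed

\end{document}
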